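\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The extremal index of the stopped clock model:\\ optimal conditions on the clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the stopped clock model, a stationary base sequence is recorded at instants chosen by an
independent stationary clock, and the latest record stands in for every lost value. We show that
the formula for its extremal index in the 2020 preprint of Ferreira and Ferreira is incorrect. We
replace it with one based on the probability that the clock records at least one value of a
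cluster. We then find the necessary and sufficient condition on the clock for the new formula to
describe the maxima for all base sequences in a given class. The classes are defined by
Leadbetter's condition $D(u_n)$ alone, by strong-mixing at any prescribed rate, and by $D(u_n)$
together with some local condition $D^{(s)}(u_n)$. For the last class the answer is ergodicity. For
the first, even weak mixing is not enough, and within a family of pairwise independent clocks the
answer is a Diophantine condition. Runs of failures need not be bounded. For each ergodic clock we
also determine all pairs of extremal indices, of the base sequence and of the recorded one, that
occur under $D(u_n)$.
\end{abstract}

\noindent\textbf{keywords:} extreme values; missing records; extremal index; ergodicity; mixing rates.

\section{Introduction}\label{sintro}

Consider a real \emph{base sequence} $\{X_n\}_{n\in\mathbb Z}$ and a \emph{clock}
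$\{U_n\}_{n\in\mathbb Z}$ with values in $\{0,1\}$, where $U_n=1$ means that $X_n$ is recorded. The
stopped clock model of Ferreira and Ferreira (\cite{FF} 2020) is
\[
Y_n=X_{N_n},\qquad N_n=\max\{j\le n:U_j=1\}.
\]
Their main result, Proposition 3.3, relates the extremal indices $\theta_X$ and $\theta_Y$. (All our
references to \cite{FF} concern the arXiv version.) It assumes a strong-mixing clock that never
fails $\kappa$ times in a row, and a base sequence satisfying $D(u_n)$ and a local condition
$D^{(s)}(u_n)$. Its conclusion is
\begin{equation}\label{old}
\theta_Y=\theta_X\sum_{j=0}^{\kappa-1}P(U_0=1,\,U_1=\dots=U_j=0,\,U_{j+1}=1)\,\beta_j,
\end{equation}
where $\beta_j=\lim_n P(X_{s+j}>u_n\mid X_1\le u_n,\dots,X_{s-1}\le u_n<X_s)$. Example \ref{exiid}
below shows that (\ref{old}) is false. Our aim is to find the correct relation, and the weakest
hypothesis on the clock under which it holds.

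The closest earlier results concern related failure models. Weissman and Cohen (\cite{WC} 1995)
computed extremal indices under independent failures. Hall and H\"usler (\cite{HH} 2006) allowed
weakly dependent failures, and Hall and Scotto (\cite{HS} 2008) studied moving averages under
strong-mixing sub-sampling. If clusters are excluded by condition $D'(u_n)$, a law of large numbers
for the number of records is enough (Mladenovi\'c and Piterbarg, \cite{MP} 2006; Krajka, \cite{Kr}
2011; Li and Tan, \cite{LT} 2023). Sequences indexed by a random walk were treated by Franke and
Saigo (\cite{FS} 2009) and Chenavier \emph{et al.} (\cite{CDR} 2022). These works give sufficient
conditions. We know of no earlier characterization of the clocks that are suitable when clusters
may spread over long periods.

We work under the following hypotheses.
\begin{enumerate}
\item[(H1)] $\{X_n\}$ is stationary, with $P(X_n\le x)=\exp(-1/x)$ for $x>0$.
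\item[(H2)] The clock is independent of the base sequence.
\item[(H3)] $\{U_n\}$ is stationary and $P(U_n=0\text{ for all }n\le0)=0$.
\end{enumerate}
Hypothesis (H3) only ensures that $Y_n$ is defined. The sequence $\{Y_n\}$ is then stationary, with
the same marginal law as $\{X_n\}$. We write $p=P(U_0=1)$, and $u_n=n/\tau$ for $\tau>0$. We say that
$\{Y_n\}$ has extremal index $\theta_Y\in[0,1]$ if $P(\bigvee_{i=1}^nY_i\le u_n)\to e^{-\theta_Y\tau}$
for every $\tau>0$, and likewise for $\{X_n\}$.

\begin{ex}\label{exiid}
Let the $X_n$ be independent and the clock ergodic. Then
\[
P\Big(\bigvee_{i=1}^nY_i\le u_n\Big)
=E\exp\Big\{-\frac\tau n\Big(1+\sum_{i=2}^nU_i\Big)\Big\}\longrightarrow e^{-p\tau},
\]
so $\theta_Y=p$. Here $\theta_X=\beta_0=1$ and $\beta_j=0$ for $j\ge1$. Thus (\ref{old}), like
Proposition 3.4 of \cite{FF}, gives $P(U_0=U_1=1)$, which is less than $p$ whenever $p<1$. The loss
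occurs in display (9) of \cite{FF}, where the event $\{X_i\le u_n<X_{i+j+1}\}$ is replaced by one
that also requires $X_{i+1}>u_n$.
\end{ex}

The correct factor multiplying $\theta_X$ is the probability that a cluster of exceedances contains
a recorded instant; see (\ref{new}). In Section \ref{sclock} we introduce conditions $L(d_n)$, which
are laws of large numbers for patterns of the clock with lags of order $d_n$. Section \ref{sindex}
contains the main result, Theorem \ref{main}. It states that the corrected formula describes the
maxima for every base sequence in a class if and only if the clock satisfies the matching
condition:
\begin{center}
\begin{tabular}{l|l}
class of base sequences & condition on the clock\\ \hline
$D(u_n)$ and $D^{(s)}(u_n)$ for some $s$ & ergodicity\\
strong-mixing at a geometric rate & $L(1\vee\log n)$\\
strong-mixing at rate $O(l^{-b})$, $b>0$ & $L(n^{1/(1+b)})$\\
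$D(u_n)$ alone & $L(d_n)$ for all $d_n=o(n)$
\end{tabular}
\end{center}
Strong-mixing clocks satisfy all these conditions, and so do many others. In Section \ref{svalues}
we give explicit formulas under $D^{(s)}(u_n)$ and find the range of $(\theta_X,\theta_Y)$ for an
ergodic clock.

Intervals of instants consist of integers. We write $M(A)=\bigvee_{j\in A}X_j$, with
$M(\emptyset)=0$, and $\sd Z=(E|Z-EZ|^2)^{1/2}$. The strong-mixing coefficient (Rosenblatt,
\cite{Ro} 1956) is $\alpha_X(l)=\sup|P(A\cap B)-P(A)P(B)|$, where $A\in\sigma(X_j,\,j\le0)$ and
$B\in\sigma(X_j,\,j\ge l)$. ``Strong-mixing'' always means that this coefficient tends to zero.

\section{Conditions on $\{U_n\}$}\label{sclock}

A \emph{shape} is a finite nonempty set $S\subset\mathbb Z$, and its \emph{spacings} are the
distances between its consecutive elements. Put
\[
V(S)=\prod_{j\in S}(1-U_j),\qquad h(S)=1-EV(S),\qquad H_n(S)=1-\frac1n\sum_{t=1}^nV(t+S).
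\]
Thus $h(S)$ is the probability that $S$ contains a recorded instant, and $H_n(S)$ is the
corresponding frequency among $n$ translates of $S$.

Given numbers $d_n\ge1$, we say that the clock satisfies \emph{condition $L(d_n)$} if, for every
$k\ge1$,
\[
v_n(k):=\sup\{\sd H_n(S):\ |S|\le k,\ \diam S\le kd_n\}\longrightarrow0 .
\]
Only the order of magnitude of $d_n$ matters. We say that it satisfies \emph{condition $L^*$} if
$L(d_n)$ holds for every $d_n=o(n)$.

Every function of finitely many $U_j$ is a linear combination of $1$ and the variables $V(S)$. By
the mean ergodic theorem, $L(1)$ is therefore equivalent to ergodicity.

We first show that these conditions depend only on the remote past of the clock. Let $T$ be the
shift on $\{0,1\}^{\mathbb Z}$, let $\mathcal F_m=\sigma(U_j,\,j\le m)$, and let
$\mathcal T=\bigcap_m\mathcal F_m$. Reductions of this kind are familiar for multiple ergodic
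averages (Derrien and Lesigne, \cite{DL} 1996).

\begin{pro}\label{ptail}
The clock satisfies $L(d_n)$ if and only if
\begin{equation}\label{tail}
\sd\Big(\frac1n\sum_{t=1}^n\prod_{i=1}^bf_i\circ T^{t+s_{n,i}}\Big)\longrightarrow0
\end{equation}
for all $b\ge1$, all bounded $\mathcal T$-measurable $f_1,\dots,f_b$ and all integers
$s_{n,i}=O(d_n)$.
\end{pro}

\begin{proof}
Assume $L(d_n)$ and replace each $f_i$ by $E(f_i\mid U_{-m},\dots,U_m)$. The resulting change in the
average in (\ref{tail}) tends to zero in $L^2$ as $m\to\infty$, uniformly in $n$. For fixed $m$, the
new average is a linear combination of $1$ and variables $H_n(S)$ with $|S|\le b(2m+1)$ and
$\diam S=O(d_n)$. The number of terms and their coefficients are bounded in $n$, so (\ref{tail})
follows.

Conversely, take shapes $S_n\subset[0,kd_n]$ with $|S_n|\le k$. Every subsequence has a further
subsequence along which $|S_n|$ is constant and each spacing is either constant or tends to
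infinity. Along it,
\begin{equation}\label{split}
V(S_n)=\prod_{i=1}^bg_i\circ T^{s_{n,i}},\qquad s_{n,i+1}-s_{n,i}\to\infty,
\end{equation}
where $g_i=V(B_i)$ for fixed shapes $B_i$ with $\max B_i=0$. It suffices to prove that
$\sd H_n(S_n)\to0$ along such a subsequence.

Let $f_i=E(g_i\mid\mathcal T)$. The difference $V(S_n)-\prod_if_i\circ T^{s_{n,i}}$ is the sum over
$i$ of
\[
\Big(\prod_{j<i}g_j\circ T^{s_{n,j}}\Big)\,\big((g_i-f_i)\circ T^{s_{n,i}}\big)\,
\Big(\prod_{j>i}f_j\circ T^{s_{n,j}}\Big).
\]
In the middle factor replace $f_i$ by $E(g_i\mid\mathcal F_{-m})$, and call the new product $W$. The
error in $L^2$ is at most $\varepsilon_m=\max_i\|E(g_i\mid\mathcal F_{-m})-f_i\|_2$, and
$\varepsilon_m\to0$ by reverse martingale convergence. For large $n$ the two outer factors are
$\mathcal F_{s_{n,i}-m}$-measurable. Hence $W$ is $\mathcal F_{s_{n,i}}$-measurable, $|W|\le1$ and
$E(W\mid\mathcal F_{s_{n,i}-m})=0$. It follows that $W\circ T^t$ and $W\circ T^{t'}$ are orthogonal
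when $|t-t'|\ge m$, so that $\|n^{-1}\sum_{t=1}^nW\circ T^t\|_2^2\le2m/n$. Together with
(\ref{tail}), this gives $\limsup\sd H_n(S_n)\le b\varepsilon_m$ for every $m$.
\end{proof}

\begin{pro}\label{pgood}
Condition $L^*$ holds in each of the following cases.
\begin{itemize}
\item[(i)] The clock is ergodic and $L^2(\mathcal T)$ is the closed span of eigenfunctions of $T$.
This includes strong-mixing clocks, and functions of a stationary irreducible Markov chain with
countably many states, periodic or not.
\item[(ii)] The clock is mixing of all orders, that is, $E\prod_ig_i\circ T^{s_i}\to\prod_iEg_i$ for
any bounded $g_1,\dots,g_b$, as all $s_{i+1}-s_i\to\infty$.
\end{itemize}
\end{pro}

\begin{proof}
(i) By ergodicity, eigenfunctions have constant modulus. Suppose that the $f_i$ are eigenfunctions,
and let $\lambda$ be the product of their eigenvalues. The average in (\ref{tail}) is then
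$(\prod_if_i)\,n^{-1}\sum_{t=1}^n\lambda^t$, multiplied by a constant of modulus one. If
$\lambda\ne1$, it tends to zero. If $\lambda=1$, then $\prod_if_i$ is invariant, hence constant. So
(\ref{tail}) holds for eigenfunctions and for their finite linear combinations. It extends to
bounded $\mathcal T$-measurable functions by approximating the factors in $L^2$ one at a time, the
other factors being bounded at each step.

For a strong-mixing clock, $\mathcal T$ is trivial. For a function of a chain as in the statement,
$\mathcal T$ is finite up to null sets, because the tail $\sigma$-field of the reversed chain is
generated by its cyclic classes (Blackwell and Freedman, \cite{BF} 1964). Then $T$ acts unitarily
on the finite-dimensional space $L^2(\mathcal T)$, which therefore has a basis of eigenfunctions.

(ii) Consider a subsequence as in (\ref{split}). For fixed $m$,
\[
\Var H_m(S_n)\to\frac1{m^2}\sum_{t,t'=1}^mc(t-t'),\qquad
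c(t)=\prod_iE(g_i\cdot g_i\circ T^t)-\prod_i(Eg_i)^2,
\]
and $c(t)\to0$ as $|t|\to\infty$. Cutting $[1,n]$ into intervals of length $m$ gives
$\sd H_n(S_n)\le\sd H_m(S_n)+m/n$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

A recent preprint (OpenAI, \cite{OA} 2026) states that mixing implies mixing of all orders, in which
case (ii) covers every mixing clock. We do not use this. Weak mixing, on the other hand, is not
sufficient, however slowly $d_n$ grows.

\begin{pro}\label{pgeneric}
Let $d_n\to\infty$. Among the stationary laws on $\{0,1\}^{\mathbb Z}$, with the weak topology, the
weakly mixing clocks that violate $L(d_n)$ form a residual set.
\end{pro}

\begin{proof}
Let $O_m$ be the set of laws for which $\sd H_n(\{0,q\})>p(1-p)/3$ for some $n\ge m$ and some
$1\le q\le d_n$. This set is open. To see that it is dense, it is enough to approximate a law with
$0<p<1$. Form two sequences from its block $(U_1,\dots,U_q)$: one repeats a single copy of the
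block, and the other concatenates independent copies. Shift each by an independent uniform element
of $[1,q]$. The two laws obtained are stationary, have the same $p$, and converge to the given law
as $q\to\infty$. Their values of $h(\{0,q\})$ are $p$ and $2p-p^2$. Under their equal mixture, we
therefore have $\sd H_n(\{0,q\})\ge p(1-p)/2$ for all $n$, so the mixture belongs to $O_m$.

Every law in $\bigcap_mO_m$ has $0<p<1$ and violates $L(d_n)$. The weakly mixing laws also form a
dense $G_\delta$ set (Parthasarathy, \cite{Pa} 1962), and those with $p>0$ satisfy (H3).
\end{proof}

The next family of clocks separates the conditions explicitly. Fix an irrational $\omega$, let $x$
and $y$ be independent and uniform on $\mathbb R/\mathbb Z$, and put
\begin{equation}\label{quad}
\xi_t=y+tx+\tfrac12t(t-1)\omega\pmod1,\qquad U_t=\mathbf 1_{\{0\le\xi_t<1/2\}} .
\end{equation}
The $U_t$ are pairwise independent, with $p=1/2$. The map $(x,y)\mapsto(x+\omega,y+x)$ is minimal
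and uniquely ergodic (Furstenberg, \cite{Fu} 1961). Hence this clock is ergodic and its runs of
failures are bounded. Below, $\|\cdot\|$ is the distance to the nearest integer.

\begin{pro}\label{pquad}
The clock (\ref{quad}) satisfies $L^*$ if and only if $\inf_{q\ge1}q\|q\omega\|>0$. For $b>0$, it
satisfies $L(n^{1/(1+b)})$ if and only if $q^{1+b}\|q\omega\|\to\infty$ as $q\to\infty$.
\end{pro}

\begin{proof}
Let $|S|\le k$. Replace the indicator of $[1/2,1)$ by a Fej\'er polynomial of degree $J$, with values
in $[0,1]$, at $L^2$ distance at most $\varepsilon$. This changes $H_n(S)$ by at most $k\varepsilon$
in $L^2$. It turns $1-H_n(S)$ into a combination, with coefficients of modulus at most one, of at
most $(2J+1)^k$ averages
\[
\frac1n\sum_{t=1}^n\exp\Big(2\pi i\sum_{j\in S}m_j\xi_{t+j}\Big),\qquad |m_j|\le J .
\]
If $\sum m_j\ne0$, the summands are orthonormal and have conditional mean zero given $x$. If
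$\sum m_j=0$, put $q=\sum jm_j$, so that $|q|\le kJ\diam S$. The summands are then
$c\,e^{2\pi i(qx+tq\omega)}$, for a constant $c$ of modulus one. Their average is constant if $q=0$,
and otherwise has modulus at most $1/(2n\|q\omega\|)$. We draw two conclusions. First,
\begin{equation}\label{condx}
\sup_{|S|\le k}\|H_n(S)-E(H_n(S)\mid x)\|_2\to0 .
\end{equation}
Second, $L(d_n)$ holds if $n\min_{1\le q\le Cd_n}\|q\omega\|\to\infty$ for every $C\ge1$.

If $q\|q\omega\|\ge c>0$ for all $q$, the last expression is at least $cn/(Cd_n)$, so $L^*$ holds.
For $q\le Cn^{1/(1+b)}$ we have $n\|q\omega\|\ge C^{-1-b}q^{1+b}\|q\omega\|$. Since also
$n\|q\omega\|\to\infty$ for each fixed $q$, the second sufficiency statement follows.

For necessity, note that $\xi_{t+q}-\xi_t=\eta+tq\omega$, where $\eta=qx+\frac12q(q-1)\omega$ is
uniform. Therefore
\begin{equation}\label{pair}
E(H_n(\{0,q\})\mid x)=\frac12+\frac1n\sum_{t=1}^n\|\eta+tq\omega\| .
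\end{equation}
This is within $n\|q\omega\|$ of $\frac12+\|\eta\|$, which is uniform on $[\frac12,1]$ and has
standard deviation larger than $0.14$. So $\sd H_n(\{0,q\})\ge0.04$ whenever $n\|q\omega\|\le0.1$.

If $q_i\|q_i\omega\|\to0$, choose $n_i$ with $q_i/n_i\to0$ and $n_i\|q_i\omega\|\to0$. Then $L^*$
fails. If $q_i^{1+b}\|q_i\omega\|\le c$ with $q_i\to\infty$, choose
$n_i=\lfloor q_i^{1+b}/(10c)\rfloor$. Then $q_i=O(n_i^{1/(1+b)})$, and $L(n^{1/(1+b)})$ fails.
\end{proof}

\section{The extremal index of $\{Y_n\}$}\label{sindex}

Let $\alpha_{n,l}$ be the supremum of
\[
|P(M(I\cup J)\le u_n)-P(M(I)\le u_n)P(M(J)\le u_n)|
\]
over $I,J\subset[1,n]$ with $\min J-\max I\ge l$. Condition $D(u_n)$ (Leadbetter, \cite{Le} 1974)
requires that $\alpha_{n,l_n}\to0$ for some $l_n=o(n)$. It follows from strong-mixing, since
$\alpha_{n,l}\le\alpha_X(l)$. Under $D(u_n)$ there are positive integers $l_n$ and $r_n$ such that
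\begin{equation}\label{rn}
r_n/n\to0,\qquad l_n/r_n\to0,\qquad n\alpha_{n,l_n}/r_n\to0 .
\end{equation}
Condition $D^{(s)}(u_n)$, $s\ge2$ (Chernick \emph{et al.}, \cite{CHM} 1991), requires that
\[
nP\big(X_1>u_n\ge M([2,s]),\ M([s+1,r_n])>u_n\big)\to0
\]
for some such $r_n$. The version used in \cite{FF} implies this one. Whenever we assume either
condition, we assume it for every $\tau>0$.

Fix $\tau$ and $r_n$ as in (\ref{rn}). Write $\bar F_n=P(X_1>u_n)$, so that $n\bar F_n\le\tau$ and
$n\bar F_n\to\tau$. Let $C_n=\{j\in[1,r_n]:X_j>u_n\}$ be the cluster of exceedances in a block, and
define a measure on shapes by $\mu_n(S)=P(C_n=S)/(r_n\bar F_n)$. Since $E|C_n|=r_n\bar F_n$,
\begin{equation}\label{mass}
\sum_S|S|\,\mu_n(S)=1 .
\end{equation}
The random variables
\[
\Theta_{n,m}=\sum_S\mu_n(S)H_m(S),\qquad\Theta_n=\Theta_{n,n},
\]
are functions of the clock with values in $[0,1]$. Their common mean is
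\[
\theta_n=\sum_S\mu_n(S)h(S)=\frac{P\big(\bigvee_{j=1}^{r_n}U_jX_j>u_n\big)}{r_n\bar F_n}.
\]

We do not transfer $D(u_n)$ to $\{Y_n\}$. Instead we apply Leadbetter's block argument
conditionally on the clock, as is done under $D'(u_n)$ in \cite{MP,Kr}, and we average over the
position of the blocks.

\begin{pro}\label{pcond}
If $\{X_n\}$ satisfies $D(u_n)$, then
\[
P\Big(\bigvee_{i=1}^mY_i\le u_n\,\Big|\,\{U_j\}\Big)=\exp\Big(-\tau\frac mn\Theta_{n,m}\Big)+o(1),
\]
uniformly in $1\le m\le n$ and in the trajectory of the clock.
\end{pro}

\begin{proof}
Write $r=r_n$ and fix $A\subset[1,n]$. For $t\in\mathbb Z$ let
$x_t=P(M(A\cap[t+1,t+r])>u_n)$, so that $x_t\le r\bar F_n$. For $0\le a<r$ let
$\lambda_a=\sum_{t\equiv a}x_t$, where congruences are modulo $r$. Then $\lambda_a\le\tau$.

At most $n/r+2$ of the blocks $[t+1,t+r]$ with $t\equiv a$ meet $[1,n]$. Remove the last $l_n$
instants of each, apply the definition of $\alpha_{n,l_n}$ repeatedly, and restore the removed
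instants. This gives
\[
\Big|P(M(A)\le u_n)-\prod_{t\equiv a}(1-x_t)\Big|\le(n/r+2)(2l_n\bar F_n+\alpha_{n,l_n}).
\]
The product differs from $e^{-\lambda_a}$ by at most $\sum_{t\equiv a}x_t^2\le\tau r\bar F_n$. By
(\ref{rn}), $P(M(A)\le u_n)=e^{-\lambda_a}+o(1)$, uniformly in $A$ and $a$. Since the $\lambda_a$ lie
in $[0,\tau]$, they are all within $o(1)$ of their mean $\lambda=r^{-1}\sum_{t\in\mathbb Z}x_t$. Hence
$P(M(A)\le u_n)=e^{-\lambda}+o(1)$, uniformly in $A$.

Now fix the trajectory of the clock and take $A=\{j\in[1,m]:U_j=1\}$. For $1\le t\le m-r$,
stationarity gives
\[
x_t=r\bar F_n\sum_S\mu_n(S)(1-V(t+S)).
\]
At most $2r$ other values of $t$ contribute to $\lambda$ or to $\Theta_{n,m}$, so
$|\lambda-m\bar F_n\Theta_{n,m}|\le2r\bar F_n$. Finally, $\bigvee_{i=1}^mY_i=M(A\cup\{N_1\})$, and the
additional instant changes the probability by at most $\bar F_n$.
\end{proof}

In particular, a different choice of $r_n$ changes $\Theta_n$ and $\theta_n$ only by $o(1)$. The
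approximation that interests us is
\begin{equation}\label{approx}
P\Big(\bigvee_{i=1}^nY_i\le u_n\Big)-e^{-\tau\theta_n}\longrightarrow0\quad\text{for every }\tau>0 .
\end{equation}

\begin{pro}\label{ppair}
Suppose that $\{X_n\}$ satisfies $D(u_n)$.
\begin{itemize}
\item[(i)] Relation (\ref{approx}) holds if and only if $\sd\Theta_n\to0$ for every $\tau$.
\item[(ii)] $\{Y_n\}$ has extremal index $\theta$ if and only if (\ref{approx}) holds and
$\theta_n\to\theta$ for every $\tau$.
\end{itemize}
\end{pro}

\begin{proof}
Taylor's formula at $\theta_n$ gives
\[
\tfrac12\tau^2e^{-\tau}\Var\Theta_n\le Ee^{-\tau\Theta_n}-e^{-\tau\theta_n}\le\tfrac12\tau^2\Var\Theta_n,
\]
and (i) follows from Proposition \ref{pcond}.

Sufficiency in (ii) is clear. For necessity, fix $0<\varepsilon<1$ and let
$m=\lfloor\varepsilon n\rfloor$. By monotonicity in the level,
$P(\bigvee_{i=1}^mY_i\le u_n)\to e^{-\theta\varepsilon\tau}$. Proposition \ref{pcond}, the identity
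$E\Theta_{n,m}=\theta_n$ and the inequality $|1-e^{-z}-z|\le z^2/2$ for $z\ge0$ give
\[
\limsup_n\Big|\theta_n-\frac{1-e^{-\theta\varepsilon\tau}}{\varepsilon\tau}\Big|\le\frac{\varepsilon\tau}2 .
\]
Letting $\varepsilon\to0$, we obtain $\theta_n\to\theta$, and hence (\ref{approx}).
\end{proof}

For the clock $U_n\equiv1$, part (ii) is the classical fact that $\{X_n\}$ has extremal index
$\theta_X$ if and only if $\sum_S\mu_n(S)\to\theta_X$. So, under $D(u_n)$, whenever both indices exist
and $\theta_X>0$,
\begin{equation}\label{new}
\theta_Y=\theta_X\lim_{n\to\infty}E\big(h(C_n)\mid C_n\ne\emptyset\big).
\end{equation}
This is the correct form of (\ref{old}). For independent failures, $h(S)=1-(1-p)^{|S|}$ and only the
cluster size matters, as in \cite{WC}.

It remains to decide when (\ref{approx}) holds. For this we need base sequences with prescribed
clusters. We use moving maxima in the spirit of Smith and Weissman (\cite{SW} 1996), but we let the
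shape of a cluster depend on its height.

\begin{pro}\label{pbuild}
Let $\nu_1,\nu_2,\dots$ be finitely supported measures on the shapes with minimum $0$, such that
$\sum_S|S|\nu_m(S)=1$. Let $\delta_m$ be the largest diameter in the support of $\nu_m$. Let
$0<a_1<a_2<\cdots$ tend to infinity, with $\sum_m\delta_m/a_m<\infty$. Then there is a sequence
$\{X_n\}$ satisfying (H1), with almost surely distinct values, such that
\begin{equation}\label{mix}
\alpha_X(l)\le3\sum_{m:\,\delta_m\ge l}\delta_m/a_m,\qquad l\ge1,
\end{equation}
and such that, for each $\tau$ and uniformly in the trajectory of the clock,
\begin{equation}\label{built}
\Theta_n=\sum_{m\ge1}w_{n,m}\sum_S\nu_m(S)H_n(S)+o(1),\qquad
w_{n,m}=u_n\int_{a_m\vee u_n}^{a_{m+1}\vee u_n}\frac{dz}{z^2}.
\end{equation}
\end{pro}

The weights $w_{n,m}$ sum to one as soon as $u_n\ge a_1$, and for fixed $m$ they vanish for large $n$.

\begin{proof}
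Let $a_0=0$ and let $\nu_0$ be the unit mass at the shape $\{0\}$. Take a Poisson process of triples
$(t,z,S)$, with $t\in\mathbb Z$ and $z>0$, whose intensity for each $t$ is $z^{-2}dz\,\nu_m(S)$ on
$a_m\le z<a_{m+1}$. Let $X_j^*$ be the largest $z$ among the triples with $j\in t+S$. This sequence is
stationary, and for finite $A$ and $u>0$,
\begin{equation}\label{expo}
-\log P\Big(\bigvee_{j\in A}X_j^*\le u\Big)
=\sum_{m\ge0}\int_{a_m\vee u}^{a_{m+1}\vee u}\frac{dz}{z^2}\,
\sum_S\nu_m(S)\,\#\{t:(t+S)\cap A\ne\emptyset\}.
\end{equation}
For a singleton $A$ this equals $1/u$, so the marginal law is standard Fr\'echet.

To remove ties, draw the $X_j$ independently given $\{X_j^*\}$, each from the Fr\'echet law
conditioned on the interval $(i-1,i]$, $i\in\mathbb N$, that contains $X_j^*$. Then (H1) holds and the
values are almost surely distinct. The events $\{X_j>u_n\}$ and $\{X^*_j>u_n\}$ differ with
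probability $O(n^{-2})$. So the two sequences have the same exceedances in $[1,n]$ with probability
$1-O(1/n)$.

The expected number of triples for which $t+S$ meets both $(-\infty,0]$ and $[l,\infty)$ is at most
$\varepsilon=\sum_{m:\,\delta_m\ge l}\delta_m/a_m$. If we delete these triples, then $(X_j)_{j\le0}$ and
$(X_j)_{j\ge l}$ become independent. With probability at least $1-\varepsilon$ nothing is deleted.
This proves (\ref{mix}), and in particular $D(u_n)$.

For $A=\{j\in[1,n]:U_j=1\}$, the count in (\ref{expo}) differs from $nH_n(S)$ by at most
$2\delta_m$. At $u=u_n\ge a_1$, the total error is at most
$\sum_{m:\,a_{m+1}>u_n}2\delta_m/a_m$, which tends to zero. Hence
$P(\bigvee_{i=1}^nY_i\le u_n\mid\{U_j\})=e^{-\tau\Theta_n'}+o(1)$, where $\Theta_n'\in[0,1]$ is the
double sum in (\ref{built}). Comparison with Proposition \ref{pcond} gives (\ref{built}).
\end{proof}

A \emph{rate} is a nonincreasing function $\rho:\{1,2,\dots\}\to[0,1]$ that tends to zero. We say
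that $\{X_n\}$ is \emph{strong-mixing at rate $\rho$} if, for some integer $C\ge1$, we have
$\alpha_X(Cl)\le C\rho(l)$ for all $l\ge1$. Put
\[
d_n^\rho=\min\{d\ge1:\rho(d)\le d/n\},
\]
and note that $d_n^\rho=o(n)$. The rates $0$, $e^{-l}$ and $l^{-b}$ describe finite dependence,
geometric mixing and $\alpha_X(l)=O(l^{-b})$. The corresponding $d_n^\rho$ have orders $1$, $\log n$
and $n^{1/(1+b)}$.

\begin{teo}\label{main}
Let the clock satisfy (H3), and consider base sequences satisfying (H1) and (H2).
\begin{itemize}
\item[(a)] Relation (\ref{approx}) holds for all base sequences satisfying $D(u_n)$ if and only if
the clock satisfies $L^*$.
\item[(b)] For any rate $\rho$, relation (\ref{approx}) holds for all base sequences that are
strong-mixing at rate $\rho$ if and only if the clock satisfies $L(d_n^\rho)$.
\item[(c)] Relation (\ref{approx}) holds for all base sequences satisfying $D(u_n)$ and some
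$D^{(s)}(u_n)$ if and only if the clock is ergodic.
\end{itemize}
In each case, if the condition on the clock holds and $\{X_n\}$ is in the class, then $\{Y_n\}$ has
extremal index $\theta$ exactly when $\theta_n\to\theta$ for every $\tau$. If the condition fails,
the class contains a strong-mixing sequence, with almost surely distinct values and a positive
extremal index, for which $\theta_n$ converges to a limit not depending on $\tau$ and yet $\{Y_n\}$
has no extremal index.
\end{teo}

\begin{proof}
\emph{Sufficiency.} By Proposition \ref{ppair}, we must show that $\sd\Theta_n\to0$, and we are free
to choose $r_n$. By (\ref{mass}), for every $k$,
\begin{equation}\label{key}
\sd\Theta_n\le\sum_{|S|\le k}\mu_n(S)\sd H_n(S)+\frac1k .
\end{equation}

In case (a), apply $L(d_n)$ with $d_n=r_n$. The right side of (\ref{key}) is at most $v_n(k)+1/k$.
Let $n\to\infty$ and then $k\to\infty$.

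In case (b), write $d_n=d_n^\rho$. Choose integers $k_n\to\infty$ so slowly that $v_n(k_n)\to0$ and
$k_nd_n=o(n)$. Take $l_n=Cd_n$ and $r_n=k_nd_n$. Then $\alpha_{n,l_n}\le C\rho(d_n)\le Cd_n/n$, so
(\ref{rn}) holds. Now (\ref{key}) gives $\sd\Theta_n\le v_n(k_n)+1/k_n\to0$.

In case (c), let $g(S)$ be the number of spacings of $S$ that are at least $s$. Summing over the
left endpoint of such a spacing of $C_n$, we obtain
\begin{equation}\label{gaps}
\sum_S\mu_n(S)g(S)\le\frac{P\big(X_1>u_n\ge M([2,s]),\ M([s+1,r_n])>u_n\big)}{\bar F_n}\longrightarrow0 .
\end{equation}
If $g(S)=0$ and $|S|\le k$, then $\diam S\le sk$. So $L(1)$ and (\ref{key}) give
$\limsup\sd\Theta_n\le1/k$ for every $k$.

\emph{Necessity.} Suppose that $L(d_n)$ fails for some $d_n=o(n)$. Then there are an integer $K$, a
number $\gamma>0$, integers $n_m\uparrow\infty$ and shapes $S_m$ with minimum $0$ such that
\[
|S_m|\le K,\qquad\diam S_m\le Kd_{n_m},\qquad\sd H_{n_m}(S_m)\ge\gamma .
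\]
After passing to a subsequence, we may also assume that
\[
|S_m|=k,\qquad h(S_m)\to h_*,\qquad\frac{n_{m+1}}{n_m}\to\infty,\qquad
\frac{d_{n_{m+1}}}{n_{m+1}}\le\frac12\,\frac{d_{n_m}}{n_m}.
\]
Apply Proposition \ref{pbuild} with $a_m=n_m$, and with $\nu_m$ the mass $1/k$ at $S_m$. The base
sequence obtained is strong-mixing. Formula (\ref{built}) for the clock $U_n\equiv1$ shows that
$\theta_X=1/k$. For the given clock, it shows that $\theta_n\to h_*/k$ for every $\tau$.

For $\tau=1$ and $n=n_m$ we have $w_{n,m}=1-n_m/n_{m+1}\to1$. Hence
$\Theta_{n_m}=H_{n_m}(S_m)/k+o(1)$ and $\liminf_m\sd\Theta_{n_m}\ge\gamma/k$. By Proposition
\ref{ppair}, relation (\ref{approx}) fails and $\{Y_n\}$ has no extremal index. This completes (a).

For (b), take $d_n=d_n^\rho$. We must check the mixing rate of this base sequence. Fix $l\ge1$. If
$d_{n_m}<2l$ for all $m$, then $\alpha_X(2Kl)=0$ by (\ref{mix}). Otherwise, let $n$ be the first $n_m$
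with $d_{n_m}\ge2l$. Summing a geometric series in (\ref{mix}) gives $\alpha_X(2Kl)\le6Kd_n/n$. By the
minimality of $d_n$,
\[
\frac{d_n}{2n}\le\frac{d_n-1}n<\rho(d_n-1)\le\rho(l).
\]
In both cases $\alpha_X(12Kl)\le\alpha_X(2Kl)\le12K\rho(l)$, as required.

For (c), apply (b) with $\rho\equiv0$. Then $d_n^\rho=1$, and $L(1)$ is ergodicity. The base sequence
obtained has $\alpha_X(s)=0$ for some $s\ge2$. It satisfies $D^{(s)}(u_n)$, because
$nr_n\bar F_n^2\to0$.
\end{proof}

By Proposition \ref{pgood}, the strong-mixing clocks of \cite{FF} satisfy (\ref{approx}) under
$D(u_n)$ alone, without a local condition or a bound $\kappa$. In the other direction,
$d_n^\rho\to\infty$ for every rate $\rho$ that is everywhere positive. By Proposition \ref{pgeneric},
no such rate makes ergodicity or weak mixing of the clock sufficient.

\begin{ex}
Consider the clock (\ref{quad}). If $\omega$ is badly approximable, for instance $\omega=\sqrt2$, then
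(\ref{approx}) holds under $D(u_n)$ alone. For any other irrational $\omega$, and hence for almost
every $\omega$, we can choose $q_m\ge1$ and increasing $n_m$ with
\[
\sum_mq_m/n_m<\infty,\qquad n_m\|q_m\omega\|\to0,\qquad n_{m+1}/n_m\to\infty .
\]
Apply Proposition \ref{pbuild} with $a_m=n_m$, and with $\nu_m$ the mass $1/2$ at $\{0,q_m\}$. Each
high value then has one distant echo, and $\theta_X=1/2$. By (\ref{built}), (\ref{condx}) and
(\ref{pair}), for $0<\tau\le1$,
\[
P\Big(\bigvee_{i=1}^{n_m}Y_i\le n_m/\tau\Big)\longrightarrow4\int_{1/4}^{1/2}e^{-\tau v}\,dv .
\]
This limit is not of the form $e^{-\theta\tau}$. Independent failures with $p=1/2$ have the same
bivariate laws as this clock, and they give $\theta_Y=3/8$ for the same base sequence.
\end{ex}

\section{The values of $\theta_Y$}\label{svalues}

Under a local condition, $\theta_Y$ can be computed from finite-dimensional laws. Part (i) below is a
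formula of the type introduced by O'Brien (\cite{OB} 1987). Part (ii) shows that, for $s=2$, formula
(\ref{old}) is repaired by deleting the requirement $U_{j+1}=1$.

\begin{pro}\label{plocal}
Suppose that the clock is ergodic and that $\{X_n\}$ satisfies $D(u_n)$ and $D^{(s)}(u_n)$.
\begin{itemize}
\item[(i)] If the limits
\[
\eta_m=\lim_{u\to\infty}P\Big(U_0=1,\ \bigvee_{j=1}^mU_jX_j\le u\,\Big|\,X_0>u\Big),\qquad m\ge1,
\]
exist, then $\{Y_n\}$ has extremal index $\theta_Y=\lim_m\eta_m$, and $0\le\eta_m-\theta_Y\le(s-1)/m$.
\item[(ii)] If $s=2$, if $\{X_n\}$ has extremal index $\theta_X>0$ and if the limits $\beta_j$ exist,
then $\{Y_n\}$ has extremal index
\[
\theta_Y=\theta_X\sum_{j\ge0}P(U_0=1,\,U_1=\dots=U_j=0)\,\beta_j .
\]
\end{itemize}
\end{pro}

\begin{proof}
By Theorem \ref{main}(c), it is enough to find the limit of $\theta_n$.

(i) Let $C_n'=\{j\in C_n:U_j=1\}$, so that $P(C_n'\ne\emptyset)=r_n\bar F_n\theta_n$. Let $Z$ count the
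points of $C_n'$ that are not followed by another point of $C_n'$ within distance $m$. By
stationarity, $EZ=r_n\bar F_n(\eta_m+o(1))$. The difference $Z-\mathbf 1_{\{C_n'\ne\emptyset\}}$ is the
number of spacings of $C_n'$ that exceed $m$. Each of them either contains a spacing of $C_n$ of
length at least $s$, or consists of more than $m/(s-1)$ spacings of $C_n$. Thus
\[
0\le Z-\mathbf 1_{\{C_n'\ne\emptyset\}}\le g(C_n)+(s-1)|C_n|/m .
\]
Taking expectations and using (\ref{gaps}), we get
$\eta_m-(s-1)/m\le\liminf\theta_n\le\limsup\theta_n\le\eta_m$. Since $\eta_m$ is nonincreasing, the
claim follows.

(ii) Let $\pi_j=P(U_0=1,U_1=\dots=U_j=0)=P(N_0=-j)$. These numbers sum to one. If $g(S)=0$, then $S$
is an interval and $h(S)=\sum_{j<|S|}\pi_j$. By (\ref{gaps}),
\[
\theta_n=\sum_{j\ge0}\pi_jb_{n,j}+o(1),\qquad b_{n,j}=\sum_{|S|>j}\mu_n(S)\le1 .
\]
Let $Z_j$ count the $i\in[2,r_n-j]$ with $X_{i-1}\le u_n<X_i$ and $X_{i+j}>u_n$. We always have
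$Z_j\le g(C_n)+1$. Moreover, $Z_j=\mathbf 1_{\{|C_n|>j\}}$ when $g(C_n)=0$ and $1\notin C_n$. Hence
\[
|Z_j-\mathbf 1_{\{|C_n|>j\}}|\le2g(C_n)+\mathbf 1_{\{1\in C_n\}} .
\]
Taking expectations gives $b_{n,j}=P(X_1\le u_n<X_2,\,X_{2+j}>u_n)/\bar F_n+o(1)$. Since
$b_{n,0}\to\theta_X$, we obtain $b_{n,j}\to\theta_X\beta_j$. Dominated convergence completes the proof.
\end{proof}

\begin{ex}
The ARMAX sequence $X_n=\phi X_{n-1}\vee(1-\phi)Z_n$, with $0<\phi<1$ and independent standard
Fr\'echet $Z_n$, satisfies $D(u_n)$ and $D^{(2)}(u_n)$, and $\theta_X=1-\phi$ (see Example 3.1 of
\cite{FF}). We have $P(X_1\le u<X_2,\,X_{2+j}>u)\sim(1-\phi)\phi^j/u$, so $\beta_j=\phi^j$. For every
ergodic clock, therefore,
\[
\theta_Y=(1-\phi)\,E\phi^{-N_0}.
\]
For independent failures this is $p(1-\phi)/(1-(1-p)\phi)$.
\end{ex}

\begin{ex}
For $s\ge3$, no formula involving only $\theta_X$, the $\beta_j$ and the law of the clock can hold in
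general. Let $\nu$ give mass $1/4$ to each of $\{0\}$ and $\{0,1,2\}$. Let $\nu'$ give mass $1/4$ to
each of $\{0,1\}$ and $\{0,2\}$. Apply Proposition \ref{pbuild} with $a_m=m!$ and any choice of
$\nu_m\in\{\nu,\nu'\}$.

The base sequence has $\alpha_X(3)=0$, so it satisfies $D^{(3)}(u_n)$, also in the version of
\cite{FF}. Its extremal index is $1/2$. Outside an event of probability $O(n^{-2})$, the exceedances
in a fixed window come from a single Poisson triple. This gives $\beta_0=1$, $\beta_1=\beta_2=1/2$ and
$\beta_j=0$ for $j\ge3$, whatever the choice of the $\nu_m$. However,
\[
\sum_S\nu'(S)h(S)-\sum_S\nu(S)h(S)=\tfrac14P(U_0=0,\,U_1=U_2=1).
\]
Take an ergodic clock for which this is positive. By (\ref{built}), the choices $\nu_m\equiv\nu$ and
$\nu_m\equiv\nu'$ give different values of $\theta_Y$. If $\nu$ and $\nu'$ alternate, then $\theta_n$
oscillates and $\theta_Y$ does not exist. So the convergence of $\theta_n$ required in Theorem
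\ref{main} is not automatic, even under all the hypotheses of \cite{FF}.
\end{ex}

We finish by finding everything that $\theta_X$ implies about $\theta_Y$. Let
$c_k=\sup_{|S|=k}h(S)$. Let $\Psi$ be the least concave function on the real interval $[0,1]$ with
$\Psi(0)\ge0$ and $\Psi(1/k)\ge c_k/k$ for all $k\ge1$.

\begin{pro}\label{prange}
Fix an ergodic clock. Let $\{X_n\}$ range over the base sequences satisfying $D(u_n)$ for which both
extremal indices exist. The set of pairs $(\theta_X,\theta_Y)$ is then exactly
\[
\mathcal R=\{(x,y):\ 0\le x\le1,\ \ px\le y\le\Psi(x)\},
\]
and every pair is attained by a strong-mixing base sequence.
\end{pro}

\begin{proof}
We first show that $\mathcal R$ is the closed convex hull $\mathcal K$ of the points
$z_S=(1/|S|,\,h(S)/|S|)$. The points $(0,0)$ and $(1/k,c_k/k)$, $k\ge1$, form a compact subset of
$\mathcal K$. Their convex hull is compact. Its upper boundary is the graph of $\Psi$, and its lower
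boundary is the segment $y=px$, because $c_k\ge c_1=p$. So this hull is $\mathcal R$, and
$\mathcal R\subset\mathcal K$. Since $p\le h(S)\le c_{|S|}$, every $z_S$ lies in $\mathcal R$. Hence
$\mathcal R=\mathcal K$.

By Proposition \ref{ppair}, $(\theta_X,\theta_Y)=\lim_n\sum_S|S|\mu_n(S)z_S$. This point belongs to
$\mathcal K$ by (\ref{mass}).

Conversely, let $(x,y)\in\mathcal K$. Choose measures $\nu_m$ as in Proposition \ref{pbuild} with
$\sum_S|S|\nu_m(S)z_S\to(x,y)$. By ergodicity, we can choose increasing $a_m\ge2^m(\delta_m+1)$ such
that $\sd H_n(S)\le1/m$ for all $n\ge a_m/m$ and all $S$ in the support of $\nu_m$. For the resulting
base sequence, (\ref{built}) gives $\theta_X=x$ and $\theta_n\to y$.

Let $m_0=m_0(n)$ be the least $m$ with $w_{n,m}>0$, so that $m_0\to\infty$. The indices with
$a_m>m_0n$ have total weight at most $1/(m_0\tau)$. The other indices $m\ge m_0$ satisfy
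$n\ge a_m/m$. Therefore $\sd\Theta_n\le1/m_0+1/(m_0\tau)+o(1)\to0$, and $\theta_Y=y$ by Proposition
\ref{ppair}.
\end{proof}

Since $c_k\le\min(1,kp)$, we obtain in particular
\[
p\,\theta_X\le\theta_Y\le\min(p,\theta_X).
\]
The inequality $\theta_Y\le p\,\theta_X$, which is deduced from (\ref{old}) in \cite{FF}, must
therefore be reversed. For a clock that never fails twice in a row, $c_k=1$ for $k\ge2$, and the
exact upper bound is $\Psi(\theta_X)=\min\{\theta_X,\,1-p+(2p-1)\theta_X\}$.

\end{document}
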